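# A LOWER BOUND FOR THE POSTERIOR MEAN AND A MAXISET DICHOTOMY UNDER SYMMETRIC UNIMODAL PRIORS

Claude

*Autonomous unpublished manuscript*

We compare the posterior median and the posterior mean in the heteroscedastic Gaussian white noise model, under $l_p$-loss with $1\le p<\infty$. Rivoirard (2005) found that they have the same maxiset for spike-and-slab priors with heavy tails and small weights. We study how far this result extends.

For independent coordinates with priors symmetric and unimodal about zero, the risk of the mean is at least $1/50$ times that of the median, at every sequence. This also holds for finitely many dependent coordinates whose conditional priors have that shape. In the independent case, for every rate, the maxiset of the mean is either that of the median or empty.

In Rivoirard's model, with his size conditions on the weights removed, the two maxisets can differ if and only if $p=1$. For every $p$, we construct a symmetric unimodal prior whose median has his maxiset, while the risk of its mean tends to infinity at every sequence. Finally, no independent symmetric unimodal prior improves by more than a constant factor on a spike-and-slab median with suitable coordinatewise weights.

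Key words: Bayes rules, lower bounds, maxisets, posterior mean, posterior median, thresholding rules, unimodal priors.

2020 Mathematics Subject Classification: 62C10, 62C07, 62G05, 62G20.

## 1. Introduction

**1.1. Model.** We observe

$$x_k=\theta_k+\varepsilon\sigma_k\xi_k,\qquad k\ge1, \tag{1}$$

where $0<\varepsilon\le1$, the $\sigma_k>0$ are known, and the $\xi_k$ are independent standard Gaussian variables. We put $y_k=x_k/(\varepsilon\sigma_k)$ and $u_k=\theta_k/(\varepsilon\sigma_k)$. For $1\le p<\infty$, the risk of an estimator at a fixed sequence $\theta$ is

$$R_p(\hat\theta,\theta)=\Big(\sum_k\mathbb E_\theta|\hat\theta_k-\theta_k|^p\Big)^{1/p}\in[0,\infty].$$

**1.2. Priors and Bayes rules.** Let $\mathcal U$ be the set of probability measures $a\delta_0+h(v)\,dv$ with $h$ even and nonincreasing on $(0,\infty)$. It is stable under mixing and rescaling. We consider two types of priors, which may depend on $\varepsilon$ in any way.

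- $(I)$ The $\theta_k$ are independent, with laws in $\mathcal U$.
- $(D)$ All but a fixed finite set of coordinates vanish, and the conditional law of each $\theta_k$ given the others belongs almost surely to $\mathcal U$.

Type $(I)$ includes spike-and-slab priors with a symmetric unimodal slab and all centered Gaussian scale mixtures, such as the horseshoe [4]. Type $(D)$ includes their finite-dimensional hierarchical versions, with any prior on the support or on the scales.

We write $\hat\theta^{\rm med}$ and $\hat\theta^{\rm mean}$ for the coordinatewise posterior median and the posterior mean. Under $(I)$ they are computed one coordinate at a time.

The prior studied by Rivoirard [10] has independent coordinates with

$$(M_1)\qquad u_k\sim(1-w_{k,\varepsilon})\delta_0+w_{k,\varepsilon}\,\gamma(v)\,dv .$$

We allow zero weights. His assumptions on the slab imply the following one, which is all we use.

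$(H_1)$ The density $\gamma$ is positive, even and nonincreasing on $[0,\infty)$, and $\gamma(v)\le Be^{M|v-v'|}\gamma(v')$ for some constants $B,M$ and all $v,v'$.

**1.3. Maxisets and earlier results.** Following Cohen, DeVore, Kerkyacharian and Picard [7] and Kerkyacharian and Picard [9], the maxiset for a rate $\rho_\varepsilon>0$ is

$$MS(\hat\theta)=\Big\{\theta:\ \sup_{0<\varepsilon\le1}\rho_\varepsilon^{-1}R_p(\hat\theta,\theta)<\infty\Big\}.$$

Our general results hold for every rate. To compare them with [10], fix $0<q<p$, $r>0$, and a positive continuous function $\tau_\varepsilon$ with $\varepsilon\tau_\varepsilon\to0$ as $\varepsilon\to0$. Set

$$\lambda_\varepsilon=\varepsilon\tau_\varepsilon,\qquad \rho_\varepsilon=\lambda_\varepsilon^{1-q/p},\qquad \Lambda_\varepsilon=\lambda_\varepsilon^{-r},\qquad S_\varepsilon=\sum_{k<\Lambda_\varepsilon}\sigma_k^p. \tag{2}$$

Let $W=wl_{p,q}(\sigma)\cap B_{p,\infty}^{(1-q/p)/r}$ be the set of sequences such that

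$$\sup_{\lambda>0}\lambda^q\sum_k\sigma_k^p\mathbf 1_{|\theta_k|>\lambda\sigma_k}<\infty,\qquad \sup_{\lambda>0}\lambda^{(p-q)/r}\sum_{k\ge\lambda}|\theta_k|^p<\infty .$$

The weights used in [10] are of the following kind.

$(H_2)$ We have $w_{k,\varepsilon}=(1+\pi_\varepsilon)^{-1}\mathbf 1_{k<\Lambda_\varepsilon}$, where $\pi_\varepsilon$ is continuous, $\inf\pi_\varepsilon>1$ and $\pi_\varepsilon\to\infty$. Moreover, (2) is used with $\tau_\varepsilon=\sqrt{\log\pi_\varepsilon}$, and $\varepsilon\tau_\varepsilon\to0$.

Rivoirard proved that both maxisets equal $W$ when $\pi_\varepsilon$ is large enough. Up to logarithms, he requires $\pi_\varepsilon\ge\varepsilon^{-p}\vee S_\varepsilon^{8}$ for the median, and the fourth power of this bound for the mean. He concludes that the two rules perform equally well, and asks for Bayes rules that do better. Autin, Picard and Rivoirard [1] obtained similar maxisets for Gaussian slabs with large variance. They also bounded the maxisets of "limited" and "elitist" rules, which are assumed to shrink prescribed observations strongly.

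In the minimax theory, Johnstone and Silverman [8] showed that the spike-and-slab mean fails, already at $\theta=0$, for losses with exponent below 1; see also Castillo and van der Vaart [6]. Castillo and Szabó [5] notice, for empirical Bayes posteriors, a logarithmic loss at exponent 1 for very sparse signals. These works treat particular families of priors. We know of no earlier comparison of the two risk functions that is uniform over symmetric unimodal priors.

**1.4. Results.** Theorem 1 shows that, under $(I)$ or $(D)$,

$$R_p(\hat\theta^{\rm mean},\theta)\ge\tfrac1{50}R_p(\hat\theta^{\rm med},\theta)\qquad\text{for all }\theta,\varepsilon,\sigma,p.$$

Under $(I)$, Theorem 2 identifies the gap, with constants depending only on $p$:

$$R_p(\hat\theta^{\rm mean},\theta)\asymp R_p(\hat\theta^{\rm med},\theta)+R_p(\hat\theta^{\rm mean},0). \tag{3}$$

So the equality of the two maxisets does not depend on heavy tails or on a point mass. It holds whenever the mean attains the rate at zero.

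Theorem 3 shows that the medians of $(M_1)$, with weights allowed to depend on $k$, cannot be outperformed within $(I)$ by more than a constant. Theorem 4 transfers Theorems 2 and 3 to $L_p$-loss for $1<p<\infty$.

Theorem 5 replaces the sufficient conditions of [10] by necessary and sufficient ones, which differ for the two rules when $p=1$. Theorem 6 finds the largest possible gap for identically distributed $u_k$ when $S_\varepsilon$ is of polynomial order and exceeds $\varepsilon^{-q}$ by a power.

**1.5. Contents.** Section 2 proves the general bounds. Section 3 describes when the two maxisets differ and gives counterexamples to further extensions. The one-dimensional properties of the rules are proved in Section 4.

## 2. Lower Bounds and Maxisets for Bayesian Procedures

**2.1. Properties of the rules in dimension one.** Let $\xi$ be standard Gaussian, with density $\phi$ and upper tail $\bar\Phi$. Integrating the classical bounds $z\le\phi(z)/\bar\Phi(z)\le1+z_+$ gives

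$$e^{(z'^2-z^2)/2}\le\frac{\bar\Phi(z)}{\bar\Phi(z')}\le e^{(z'-z)(1+z'_+)},\qquad z\le z'. \tag{4}$$

For $G\in\mathcal U$, the posterior at $x$ is proportional to $e^{xv-v^2/2}G(dv)$. Its support is an interval, so it has a unique median $m(x)$. Its mean is denoted by $\mu(x)$. A *shrinkage rule* is an odd measurable function $d$ with $0\le d(x)\le x$ for $x\ge0$. Such a rule satisfies $|d(u+\xi)-u|\le|u|\vee|\xi|$.

**Proposition 1.** *For every $G\in\mathcal U$, $m$ and $\mu$ are nondecreasing shrinkage rules. For all $x\in\mathbb R$ and $h>0$,*

$$|m(x)|\le2|\mu(x)|, \tag{5}$$

$$m(x)\le\mu(x+h)+\frac{\log2}{h},\qquad \mu(x)\le m(x+h)+\frac{\log 2}{h}. \tag{6}$$

The first assertion is standard; see [8]. Our comparison rests on (5) and (6). We also note that, for $x\ge0$, the median vanishes exactly when $(0,\infty)$ has posterior mass at most $1/2$. That is,

$$m(x)=0\iff\int_{(0,\infty)}2\sinh(xv)e^{-v^2/2}G(dv)\le G(\{0\}). \tag{7}$$

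For $K\ge1$, let $\mathcal L_K$ be the set of continuous nondecreasing functions $L$ on $[0,\infty)$ with $L(0)=0$ and $L(cs)\le c^KL(s)$ for $c\ge1$. It is invariant under rescaling of the argument, and $L(s+s')\le2^K(L(s)+L(s'))$. For $L\in\mathcal L_K$, put

$$\mathcal R(d,u)=\mathbb E\,L(|d(u+\xi)-u|).$$

In one-dimensional statements, the constants in $\lesssim$ and $\asymp$ depend only on $K$, and on $\gamma$ when a slab is involved.

**Proposition 2.** *Every shrinkage rule satisfies*

$$\mathcal R(d,u)\gtrsim L(|u|\wedge1)+\mathcal R(d,0)\qquad\text{for all }u.$$

*For $|u|\le1$, the reverse inequality also holds.*

For $t\ge1$, define

$$\Psi_t(u)=L(t)\bar\Phi(t)+L(|u|\wedge1)+L(|u|)\bar\Phi(|u|-t).$$

If $G=(1-w)\delta_0+w\gamma$ and $\pi=(1-w)/w$, then by (7) the median vanishes exactly on $[-t,t]$, where

$$\pi=\int_0^\infty2\sinh(tv)e^{-v^2/2}\gamma(v)\,dv. \tag{8}$$

This defines a continuous increasing bijection $t=t(\pi)$ of $[0,\infty)$.

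**Proposition 3.** *Assume $(H_1)$ and let $g=\phi*\gamma$.*

*(i) We have $g\asymp\gamma$. If $G\in\mathcal U$ is a mixture in which the component $\gamma$ has posterior weight at least $3/4$ at $x$, then $|m(x)-x|\lesssim1$.*

*Now let $G=(1-w)\delta_0+w\gamma$ with $t=t(\pi)\ge1$.*

*(ii) We have $\phi(t)\asymp\gamma(t)/\pi$. In particular, $t\sim\sqrt{2\log\pi}$ as $\pi\to\infty$.*

*(iii) We have $\mathcal R(m,u)\asymp\Psi_t(u)$ for all $u$. The same holds for the hard thresholding rule $x\mathbf 1_{|x|>t}$.*

*(iv) With constants depending on $p$ and $\gamma$,*

$$\mathbb E|\mu(\xi)|^p\asymp t^p\bar\Phi(t)\quad(p>1),\qquad \mathbb E|\mu(\xi)|\asymp\frac1\pi\int_0^tv\gamma(v)\,dv .$$

Parts (i) and (ii) are variants of facts in [8] and [10]. All three propositions are proved in the Appendix.

**2.2. A lower bound for the posterior mean.**

**Theorem 1.** *Let the prior be of type $(I)$ or $(D)$. For all $\theta,\varepsilon,k$ and $s>0$,*

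$$\mathbb P_\theta\big(|\hat\theta_k^{\rm mean}-\theta_k|>s\big)\ge\tfrac1{10}\,\mathbb P_\theta\big(|\hat\theta_k^{\rm med}-\theta_k|>5s\big). \tag{9}$$

*Hence $R_p(\hat\theta^{\rm mean},\theta)\ge R_p(\hat\theta^{\rm med},\theta)/50$ for $1\le p<\infty$, and $MS(\hat\theta^{\rm mean})\subset MS(\hat\theta^{\rm med})$ for every rate.*

*Proof.* Fix $G\in\mathcal U$ and let $X=u+\xi$. Let $(d_1,d_2)$ be either $(m,\mu)$ or $(\mu,m)$. We first show that, for $s\ge1$,

$$\mathbb P(|d_1(X)-u|>2s)\le8\,\mathbb P(|d_2(X)-u|>s)+2\bar\Phi(s). \tag{10}$$

By monotonicity, the event $\{d_1(X)>u+2s\}$ is almost surely equal to $\{\xi>z\}$ for some $z\in[-\infty,\infty]$. If $z>s$, its probability is at most $\bar\Phi(s)$.

If $z\le s$, take $h=(\log2)/s$. By (6), $\xi>z+h$ implies $d_2(X)>u+s$. By (4),

$$\bar\Phi(z)\le e^{h(1+s+h)}\bar\Phi(z+h)\le e^{3sh}\bar\Phi(z+h)=8\bar\Phi(z+h).$$

This bounds the upper deviation. Since the rules are odd, replacing $u$ by $-u$ bounds the lower one, and (10) follows.

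We next prove that, for every $s>0$,

$$\mathbb P(|m(X)-u|>5s)\le10\,\mathbb P(|\mu(X)-u|>s). \tag{11}$$

We may take $u\ge0$. If $s\ge u$, then by (5),

$$|m-u|>5s\ \Rightarrow\ |m|>4s\ \Rightarrow\ |\mu|>2s\ \Rightarrow\ |\mu-u|>s.$$

If $s<u$, then $\xi<-s$ implies $\mu(X)\le X_+<u-s$. Thus $\mathbb P(|\mu(X)-u|>s)\ge\bar\Phi(s)$. For $s<1$ this proves (11), because $\bar\Phi(1)>1/10$. For $s\ge1$, combine it with (10).

Under $(I)$, (9) is a rescaling of (11). Under $(D)$, let $G_k$ be the law of $u_k$ given $(y_j)_{j\ne k}$ in the Bayesian model. It is a mixture of the conditional priors of $u_k$, so $G_k\in\mathcal U$. By Bayes' formula, the posterior of $u_k$ given all the data is the one-dimensional posterior for $G_k$ at $y_k$. Under $\mathbb P_\theta$, $y_k$ is independent of $(y_j)_{j\ne k}$. We can therefore apply (11) conditionally on these variables, which gives (9).

Integrating (9) against $ps^{p-1}ds$ and summing over $k$ gives the risk inequality with constant $5\cdot10^{1/p}\le50$. $\square$

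**2.3. The maxiset of the posterior mean.**

**Theorem 2.** *Let the prior be of type $(I)$ and let $1\le p<\infty$. Then (3) holds for all $\theta,\varepsilon,\sigma$, with constants depending only on $p$. For every rate,*

$$MS(\hat\theta^{\rm mean})=\begin{cases}MS(\hat\theta^{\rm med})&\text{if }0\in MS(\hat\theta^{\rm mean}),\\ \emptyset&\text{otherwise.}\end{cases}$$

*Proof.* We show that, for $G\in\mathcal U$ and $L\in\mathcal L_K$,

$$\mathcal R(\mu,u)\asymp\mathcal R(m,u)+\mathcal R(\mu,0). \tag{12}$$

Integrating (11) against $dL(s)$ gives $\mathcal R(m,u)\le10\cdot5^K\mathcal R(\mu,u)$. Proposition 2 gives $\mathcal R(\mu,0)\lesssim\mathcal R(\mu,u)$. This proves the lower bound.

For $|u|\le1$, Proposition 2, applied to $\mu$ and then to $m$, yields

$$\mathcal R(\mu,u)\lesssim L(|u|)+\mathcal R(\mu,0)\lesssim\mathcal R(m,u)+\mathcal R(\mu,0).$$

For $|u|>1$, integrate (10) with $d_1=\mu$:

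$$2^{-K}\mathcal R(\mu,u)\le L(1)+8\mathcal R(m,u)+\mathbb EL(|\xi|).$$

Here $\mathbb EL(|\xi|)\lesssim L(1)\lesssim\mathcal R(m,u)$ by Proposition 2, so (12) holds. Take $L(s)=(\varepsilon\sigma_ks)^p$ and sum over $k$. $\square$

**2.4. A lower bound for all coordinatewise shrinkage rules.** We now ask whether a prior of another shape can improve on $(M_1)$.

**Theorem 3.** *Let $1\le p<\infty$ and let $\gamma$ satisfy $(H_1)$. Suppose that $\hat\theta_k=\varepsilon\sigma_kd_{k,\varepsilon}(y_k)$ for nonrandom shrinkage rules $d_{k,\varepsilon}$, as is the case for both Bayes rules under $(I)$. There are thresholds $t_{k,\varepsilon}\in[1,\infty]$ and weights $w_{k,\varepsilon}\in[0,1)$ such that, simultaneously for all $\theta$ and $\varepsilon$,*

$$R_p(\hat\theta,\theta)\gtrsim R_p(\hat\theta^{T},\theta)\asymp R_p(\hat\theta^{*},\theta).$$

*Here $\hat\theta^T_k=x_k\mathbf 1_{|y_k|>t_{k,\varepsilon}}$, and $\hat\theta^*$ is the posterior median of $(M_1)$ with these weights. The constants depend only on $p$ and $\gamma$. In particular, $MS(\hat\theta)\subset MS(\hat\theta^T)=MS(\hat\theta^*)$ for every rate.*

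That a small risk at zero has a cost elsewhere is the idea of the constrained risk inequality of Brown and Low [2], applied to separable rules by Cai [3]. Here we need a single threshold that works at all parameter values.

*Proof.* Let $d$ be a shrinkage rule. If $d=0$ almost everywhere, take $t=\infty$ and $w=0$. Otherwise we construct $t\ge1$, depending only on $d$ and $K$, such that

$$\mathcal R(d,u)\gtrsim\Psi_t(u)\qquad\text{for all }u\text{ and all }L\in\mathcal L_K. \tag{13}$$

Choosing $w$ by (8), Proposition 3(iii) and summation then prove the theorem.

Put $A(s)=\mathbb E\big[(1\wedge d(\xi)_+/s)^K\big]$. This function is continuous, and $A(s)\ge s^{-K}A(1)>0$ for $s\ge1$. So there is a smallest $t\ge1$ with $A(t)\ge\bar\Phi(t)$, and equality holds if $t>1$. Since $L(y)\ge L(t)(1\wedge y/t)^K$, we obtain

$$\mathcal R(d,0)\ge L(t)\bar\Phi(t).$$

By Proposition 2 and symmetry, it remains to prove $L(u)\bar\Phi(u-t)\lesssim\mathcal R(d,u)$ for $u>1$. If $t=1$ or $u\ge2t$, the left side is $\lesssim L(1)$, which suffices.

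Suppose that $t>1$ and $1<u<2t$. Define $z\in[u/2,\infty]$ by $\bar\Phi(z)=\mathbb P(d(\xi)>u/2)$. The Neyman–Pearson lemma gives $\mathbb P(d(u+\xi)>u/2)\le\bar\Phi(z-u)$. Therefore

$$\mathcal R(d,u)\ge2^{-K}L(u)\bar\Phi(u-z).$$

We are done if $z\ge t\wedge u$. Otherwise, Markov's inequality gives $\bar\Phi(z)\le(2t/u)^KA(t)=(2t/u)^K\bar\Phi(t)$. By (4),

$$(t^2-z^2)/2\le K\log(2t/u).$$

If $z>t/2$, then $u>t/2$, and so $t(t-z)\le2K\log4$. If $z\le t/2$, then $3t^2/8\le K\log(2t)$, so $t$ is bounded in terms of $K$. In both cases $t-z\le a/t$, where $a$ depends only on $K$. A last use of (4) gives

$$\bar\Phi(u-t)\le e^{(a/t)(1+2t)}\bar\Phi(u-z)\le e^{3a}\bar\Phi(u-z),$$

which proves (13). $\square$

To return to the space $W$, we use the following lemma, which isolates the usual argument of [9] and [10].

**Lemma 1.** *In the setting (2), let $\hat\theta_k=\varepsilon\sigma_kd_\varepsilon(y_k)\mathbf 1_{k<\Lambda_\varepsilon}$ for shrinkage rules $d_\varepsilon$, and let $L(s)=s^p$.*

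*(a) If, for some $c>0$ and all small $\varepsilon$, $\mathcal R(d_\varepsilon,u)\ge c|u|^p$ whenever $|u|\le c\tau_\varepsilon$, then $MS(\hat\theta)\subset W$.*

*(b) If $\mathcal R(d_\varepsilon,u)\lesssim b_\varepsilon+(|u|\wedge\tau_\varepsilon)^p$ for all $u$ and small $\varepsilon$, with $\varepsilon^pS_\varepsilon b_\varepsilon=O(\rho_\varepsilon^p)$, then $W\subset MS(\hat\theta)$.*

*Proof.* By Lemma 2.2 of [9], $\theta\in wl_{p,q}(\sigma)$ if and only if

$$\sup_{\lambda>0}\lambda^{q-p}\sum_k|\theta_k|^p\mathbf 1_{|\theta_k|\le\lambda\sigma_k}<\infty.$$

In (a), every $\theta\in MS(\hat\theta)$ satisfies, for small $\varepsilon$,

$$\sum_k|\theta_k|^p\mathbf 1_{|\theta_k|\le c\lambda_\varepsilon\sigma_k}+\sum_{k\ge\Lambda_\varepsilon}|\theta_k|^p=O(\lambda_\varepsilon^{p-q}).$$

In particular $\theta\in l_p$. As $\lambda_\varepsilon$ takes every small positive value, $\theta\in W$.

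In (b), for $\theta\in W$ and small $\varepsilon$,

$$R_p^p(\hat\theta,\theta)\lesssim\varepsilon^pS_\varepsilon b_\varepsilon+\sum_k(|\theta_k|\wedge\lambda_\varepsilon\sigma_k)^p+\sum_{k\ge\Lambda_\varepsilon}|\theta_k|^p=O(\lambda_\varepsilon^{p-q}).$$

For the remaining $\varepsilon$, use $R_p^p\le\|\theta\|_p^p+\varepsilon^pS_\varepsilon\mathbb E|\xi|^p$. $\square$

We denote by $(I_0)$ the following special case of $(I)$. In (2), $\tau_\varepsilon=\sqrt{\log(e/\varepsilon)}$. The $u_k$ with $k<\Lambda_\varepsilon$ are independent with a common law $G_\varepsilon\in\mathcal U$, and the others vanish.

**Corollary 1.** *Assume $(I_0)$, and suppose that $S_\varepsilon\ge\varepsilon^{-q-\eta}$ for some $\eta>0$ and all small $\varepsilon$. Whatever the laws $G_\varepsilon$, the maxisets of both Bayes rules are contained in $W$.*

*Proof.* Let $t_\varepsilon$ be the threshold in (13). If the maxiset is nonempty, then $\varepsilon^pS_\varepsilon\bar\Phi(t_\varepsilon)=O(\rho_\varepsilon^p)$. Hence $\bar\Phi(t_\varepsilon)=O(\varepsilon^\eta\tau_\varepsilon^{p-q})$, and $t_\varepsilon\ge c\tau_\varepsilon$ for small $\varepsilon$. Apply (13) and Lemma 1(a). $\square$

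**2.5. Estimation of functions in $L_p$.** Let $1<p<\infty$ and let $(\psi_k)$ be an unconditional basis of $L_p(D)$, where $D=[0,1]^n$ or $\mathbb R^n$. We do not need the superconcentration assumption of [10].

**Theorem 4.** *Theorems 2 and 3 remain true for the risk $(\mathbb E_\theta\|\sum_k(\hat\theta_k-\theta_k)\psi_k\|_{L_p}^p)^{1/p}$, with constants that also depend on the basis. The norm of a divergent series is taken to be infinite.*

*Proof.* Unconditionality gives $\|\sum c_k\psi_k\|_{L_p}^p\asymp\int(\sum c_k^2\psi_k^2)^{p/2}$; see [10, (13)] for finite sums, and pass to the limit. Fix $z\in D$. For each estimator involved, the variables $Y_k=|\hat\theta_k-\theta_k||\psi_k(z)|$ are independent.

If $p\ge2$, Rosenthal's inequality for nonnegative variables [11] gives

$$\mathbb E\Big(\sum Y_k^2\Big)^{p/2}\asymp\Big(\sum\mathbb EY_k^2\Big)^{p/2}+\sum\mathbb EY_k^p.$$

If $p<2$, use $y^{p/2}=c_p\int_0^\infty(1-e^{-\lambda y})\lambda^{-1-p/2}d\lambda$, together with $1-\prod(1-a_k)\asymp1\wedge\sum a_k$ for $a_k\in[0,1]$. This gives

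$$\mathbb E\Big(\sum Y_k^2\Big)^{p/2}\asymp\int_0^\infty\Big(1\wedge\sum_k\mathbb E\big(1-e^{-\lambda Y_k^2}\big)\Big)\frac{d\lambda}{\lambda^{1+p/2}}.$$

The losses $s^2$, $s^p$, $1-e^{-\lambda s^2}$ and their rescalings all belong to $\mathcal L_{p\vee2}$. Apply (12), (13) and Proposition 3(iii) term by term, recalling that the threshold in (13) is the same for all these losses. Then integrate over $z$. $\square$

## 3. When the Two Maxisets Differ

**3.1. Exact conditions in the model $(M_1)$.** With $t_\varepsilon=t(\pi_\varepsilon)$, consider the following conditions as $\varepsilon\to0$:

$$\varepsilon^qt_\varepsilon^{q-1}S_\varepsilon\,\pi_\varepsilon^{-1}\,\gamma(t_\varepsilon)=O(1), \tag{14}$$

$$\varepsilon^qt_\varepsilon^{q-1}S_\varepsilon\,\pi_\varepsilon^{-1}\int_0^{t_\varepsilon}v\gamma(v)\,dv=O(1). \tag{15}$$

**Theorem 5.** *Assume $(M_1)$, $(H_1)$ and $(H_2)$.*

*(i) $MS(\hat\theta^{\rm med})$ equals $W$ if (14) holds, and is empty otherwise.*

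*(ii) If $p>1$, then $R_p(\hat\theta^{\rm mean},\theta)\asymp R_p(\hat\theta^{\rm med},\theta)$ with constants depending only on $p$ and $\gamma$. So the two maxisets coincide.*

*(iii) If $p=1$, $MS(\hat\theta^{\rm mean})$ equals $W$ if (15) holds, and is empty otherwise. When $\sigma_k=1$ and $r>q$, there are, for every $\gamma$, weights for which the median has maxiset $W$ and the mean has an empty maxiset.*

*Proof.* (i) For small $\varepsilon$, Proposition 3 gives $t_\varepsilon\asymp\tau_\varepsilon$ and

$$R_p^p(\hat\theta^{\rm med},0)\asymp\varepsilon^pS_\varepsilon t_\varepsilon^p\bar\Phi(t_\varepsilon)\asymp\varepsilon^pS_\varepsilon t_\varepsilon^{p-1}\gamma(t_\varepsilon)/\pi_\varepsilon .$$

Thus (14) says exactly that $0$ belongs to the maxiset. If it fails, the maxiset is empty by Proposition 2. If it holds, both parts of Lemma 1 apply, because

$$\tfrac12|u|^p\mathbf 1_{|u|\le t}\le\Psi_t(u)\lesssim t^p\bar\Phi(t)+(|u|\wedge t)^p.$$

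(ii) By (12) and Proposition 2, it suffices to show that $\mathcal R(\mu,0)\lesssim\mathcal R(m,0)$ for every weight $w$. The case $w=0$ is trivial, and the case $t\ge1$ follows from Proposition 3(iii) and (iv). For $x>0$, $m(x)$ is nondecreasing in $w$. So for $t<1$, $\mathcal R(m,0)$ is at least its positive value at $t=1$, whereas $\mathcal R(\mu,0)\le\mathbb E|\xi|^p$.

(iii) By Proposition 3(iv), (15) says that $0\in MS(\hat\theta^{\rm mean})$. It implies (14), since $\int_0^tv\gamma(v)dv\ge t^2\gamma(t)/2$. Now apply Theorem 2 and (i).

For the last assertion, take

$$\pi_\varepsilon=\max\big\{e,\ \varepsilon^{q-r}(\log(e/\varepsilon))^{-(2+r-q)/2}\big\}.$$

Then $t_\varepsilon\asymp\sqrt{\log(e/\varepsilon)}$ and $S_\varepsilon\asymp(\varepsilon t_\varepsilon)^{-r}$, so $\varepsilon^qt_\varepsilon^{q-1}S_\varepsilon/\pi_\varepsilon\asymp t_\varepsilon$. Since $t\gamma(t)\le1/2$, (14) holds, while (15) fails. $\square$

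**Remark 1.** Suppose that $S_\varepsilon=\varepsilon^{-s+o(1)}$ with $s>q$, and $\pi_\varepsilon=e\,\varepsilon^{-\nu}$ with $\nu>0$. Both maxisets are $W$ for $\nu>s-q$, and both are empty for $\nu<s-q$. The corresponding exponents in the conditions of [10] are $\max(p,8s)$ and $\max(4p,32s)$.

**Remark 2.** The proof of (ii) is uniform in $w\in[0,1]$. By the conditioning used for Theorem 1, the risk equivalence therefore holds, for $p>1$, under any prior that draws a subset of a finite index set and puts independent $\gamma$-distributed $u_k$ on it.

**3.2. The largest possible gap.** Outside $(M_1)$, the mean can fail for every $p$. The risk of the unshrunk observations on the indices $k<\Lambda_\varepsilon$ is of order $\varepsilon S_\varepsilon^{1/p}$. The next theorem shows that the mean may gain only a logarithm over this, even when the median has maxiset $W$.

**Theorem 6.** *Assume $(I_0)$ and let $1\le p<\infty$.*

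*(i) If $S_\varepsilon=O(\varepsilon^{-\nu})$ for some $\nu>0$, the laws $G_\varepsilon$ can be chosen so that $MS(\hat\theta^{\rm med})=W$ and, for some $c>0$,*

$$\inf_\theta R_p(\hat\theta^{\rm mean},\theta)\ge c\,\frac{\varepsilon S_\varepsilon^{1/p}}{\log(e/\varepsilon)}.$$

*For $\sigma_k=1$ and $r>p$, the right side tends to infinity.*

*(ii) Suppose that $S_\varepsilon\ge\varepsilon^{-q-\eta}$ for some $\eta>0$ and small $\varepsilon$. For any laws $G_\varepsilon$ such that $MS(\hat\theta^{\rm med})\ne\emptyset$, there is $C$ such that, for all $\theta$ and small $\varepsilon$,*

$$R_p(\hat\theta^{\rm mean},\theta)\le C\Big(R_p(\hat\theta^{\rm med},\theta)+\frac{\varepsilon S_\varepsilon^{1/p}}{\log(e/\varepsilon)}\Big).$$

*Proof.* (i) We may assume $\nu\ge1$. Put $T=4\sqrt\nu\,\tau_\varepsilon$, $w=e^{-T^2/2}/4$ and $\gamma(v)=e^{-|v|}/2$. Take

$$G_\varepsilon=\big(\tfrac34-w\big)\delta_0+\tfrac14\,\mathrm{Unif}[-1/T,1/T]+w\gamma. \tag{16}$$

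At $x=T$, the integral in (7) is at most $(\cosh1-1)/4+1/8<1/2\le G_\varepsilon(\{0\})$. Hence $m=0$ on $[-T,T]$, and Lemma 1(a) applies.

For $x\ge1$, the posterior odds against the component $\gamma$ are at most

$$\frac{\phi(x-1)}{w\,g(x)}\lesssim\frac1w\,e^{x-(x-1)^2/2}. \tag{17}$$

They are below $1/3$ for $x\ge CT$, where $C$ is an absolute constant. By Proposition 3(i) and the shrinkage property, $|m(x)-x|\lesssim T$ for all $x$. Thus, with $L(s)=s^p$, we have $\mathcal R(m,u)\lesssim T^p$ for all $u$. For $|u|\le T/2$,

$$\mathcal R(m,u)\le|u|^p+\mathbb E|\xi|^p\mathbf 1_{|\xi|>T/2}\lesssim|u|^p+e^{-T^2/16}\le|u|^p+\varepsilon^\nu.$$

So Lemma 1(b) applies with $b_\varepsilon=\varepsilon^\nu$, and $MS(\hat\theta^{\rm med})=W$.

For the mean, keep only the uniform component in the numerator. For $0\le x\le1$,

$$\mu(x)=\frac{\int v\sinh(xv)e^{-v^2/2}G_\varepsilon(dv)}{\int e^{xv-v^2/2}G_\varepsilon(dv)}\ge xe^{-1/2}\int v^2e^{-v^2/2}G_\varepsilon(dv)\ge\frac{x}{12eT^2}. \tag{18}$$

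By Proposition 2, $\mathcal R(\mu,u)\gtrsim T^{-2p}$ for every $u$. Sum over $k<\Lambda_\varepsilon$.

(ii) By Proposition 2, $0\in MS(\hat\theta^{\rm med})$, so $\mathbb E|m(\xi)|^p=O(\varepsilon^\eta\tau_\varepsilon^{p-q})$. Hence, for a suitable $c>0$, $T=c\tau_\varepsilon$ and small $\varepsilon$,

$$m(T)\bar\Phi(T)\le\mathbb E|m(\xi)|\le e^{-T^2}.$$

This gives $m(T)\le1/T$ for small $\varepsilon$. Let $Q$ be the posterior at $x=0$, which is symmetric. The posterior at $T$ is proportional to $e^{Tv}Q(dv)$, and therefore

$$\int\cosh(Tv)\,Q(dv)\le2\int_{v\le1/T}e^{Tv}Q(dv)\le2e.$$

For $0\le x\le T/2$, it follows that

$$\mu(x)\le\int v\sinh(xv)\,Q(dv)\le x\int v^2\cosh(Tv/2)\,Q(dv)\lesssim x/T^2 .$$

For $x>T/2$, we have $\mu(x)\le x\le4x^3/T^2$. Thus $\mathbb E|\mu(\xi)|^p\lesssim T^{-2p}$, and Theorem 2 completes the proof. $\square$

**3.3. The role of the assumptions.**

*Example 1: Theorem 1 fails without unimodality.* For $G=(\delta_a+\delta_{-a})/2$ and $x\ne0$, we have $|m(x)|=a$ and $|\mu(x)|=a|\tanh(ax)|\le a^2|x|$. At $u=0$, the ratio of the risk of the mean to that of the median tends to zero with $a$.

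*Example 2: Theorem 1 fails without symmetry.* Let $G$ be the law of $aV$, where $V$ has density $2(1-v)$ on $[0,1]$. As $a\to0$, we have $\mu(x)/a\to1/3$ and $m(x)/a\to1-1/\sqrt2$, boundedly and locally uniformly in $x$. At $u=a/3$, the same ratio again tends to zero.

*Example 3: Theorem 2 fails under $(D)$.* Take $\sigma_k=1$, $q=1/2$, $r=1$, $\tau_\varepsilon=\sqrt{\log(e/\varepsilon)}$ and any $p\ge1$. Then $S_\varepsilon\le\Lambda_\varepsilon\le1/\varepsilon$. Let $\Pi_1$ be the prior built from (16) with $\nu=1$, and put

$$\Pi=(1-\alpha)\delta_0+\alpha\Pi_1,\qquad\alpha=\varepsilon^2/2,$$

where $\delta_0$ is the mass at the zero sequence. This prior is of type $(D)$. We claim that

$$\emptyset\ne MS(\hat\theta^{\rm mean})\subsetneq MS(\hat\theta^{\rm med}).$$

As in Lemma 1, only small $\varepsilon$ matter. At $\theta=0$, the Bayes factor of $\Pi_1$ has expectation one. So the posterior weight $P$ of $\Pi_1$ satisfies $\mathbb E_0P\le\varepsilon^2$. Since $|\hat\theta_k^{\rm mean}|\le P\varepsilon|\xi_k|$, the Cauchy–Schwarz inequality gives $R_p^p(\hat\theta^{\rm mean},0)\lesssim\Lambda_\varepsilon\varepsilon^{p+1}\le\varepsilon^p$. Hence $0\in MS(\hat\theta^{\rm mean})$.

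Now let $\theta=(1,0,0,\dots)$. In the notation of the proof of Theorem 1, $G_k=(1-\beta_k)\delta_0+\beta_kG_\varepsilon$, where

$$\frac{\beta_k}{1-\beta_k}=\frac{\alpha}{1-\alpha}\prod_{j\ne k,\ j<\Lambda_\varepsilon}\ell(y_j),\qquad \ell(y)=\int e^{yv-v^2/2}G_\varepsilon(dv)\ge\frac12 .$$

For $k\ge2$, the median vanishes when $|y_k|\le T$, by (7). These coordinates contribute $O(\varepsilon^p)$ in total to $R_p^p$. For $k=1$, the component $\gamma$ has weight $\beta_1w\ge e^{-C/\varepsilon}$. By (17) with this weight and Proposition 3(i), the standardized median is $y_1+O(1)$ on $\{y_1\ge1/(2\varepsilon)\}$. The complement has probability $\bar\Phi(1/(2\varepsilon))$. So this coordinate also contributes $O(\varepsilon^p)$, and $\theta\in MS(\hat\theta^{\rm med})$.

On the event $\{y_1\ge1/\varepsilon\}$, which has probability $1/2$, we have $\ell(y_1)\ge wg(y_1)/\phi(y_1)\ge e^{c/\varepsilon^2}$. Hence $\beta_k\ge1/2$ for $2\le k<\Lambda_\varepsilon$, and (18) holds for $G_k$ with 24 in place of 12. Consequently,

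$$R_p^p(\hat\theta^{\rm mean},\theta)\gtrsim\varepsilon^p\Lambda_\varepsilon\tau_\varepsilon^{-2p}=\varepsilon^{p-1}\tau_\varepsilon^{-2p-1}.$$

This is not $O(\lambda_\varepsilon^{p-1/2})$, so $\theta\notin MS(\hat\theta^{\rm mean})$. With Theorem 1, the claim follows.

**Concluding remarks.** Among independent symmetric unimodal priors, and up to constants, the median is never worse than the mean, and a suitably weighted spike-and-slab median is never worse than either. Bayes rules that improve on the whole family $(M_1)$ must therefore use dependence, asymmetry or multimodality.

We have not determined the best constant in Theorem 1. The conditioning argument covers hierarchical priors but not plug-in empirical Bayes rules, where the prior used for $\theta_k$ depends on $x_k$ itself.

## 4. Appendix

*Proof of Proposition 1.* Let $V$ have the posterior law at $x$. Oddness follows from symmetry, and monotonicity from the monotone likelihood ratio of the posteriors. For $x,s\ge0$, reflection about $0$ and about $x$ gives

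$$\mathbb P(V<-s)\le\mathbb P(V>s),\qquad\mathbb P(V>x+s)\le\mathbb P(V<x-s).$$

The second inequality uses unimodality and $|x-v|\le x+v$ for $v\ge0$. Hence $m(x)$ and $\mu(x)$ lie in $[0,x]$.

To prove (6), let $\kappa(x)=\log\int e^{xv-v^2/2}G(dv)$. This function is convex and $\kappa'=\mu$. So $\Delta=\kappa(x+h)-\kappa(x)$ satisfies $h\mu(x)\le\Delta\le h\mu(x+h)$. Moreover,

$$e^{\Delta}=\mathbb E(e^{hV}\mid x)\ge\tfrac12e^{hm(x)},\qquad e^{-\Delta}=\mathbb E(e^{-hV}\mid x+h)\ge\tfrac12e^{-hm(x+h)}.$$

Taking logarithms gives (6).

To prove (5), we may assume that $x>0$ and $n=xm(x)>0$. The variable $xV$ has median $n$ and law

$$Z^{-1}e^v\big(a\delta_0(dv)+f(v)\,dv\big),$$

where $f$ is even and nonincreasing on $(0,\infty)$. There is no atom at $n$, so $Z=2\int_n^\infty e^vf(v)dv$. In particular $f(n)>0$, and we normalize so that $f(n)=1$. Then $f\ge1$ on $(0,n)$ and $f\le1$ on $(n,\infty)$.

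The mass of $(n,\infty)$ equals the mass of $(-\infty,-n)$ plus that of $[-n,n]$. Hence

$$J:=\int_n^\infty2\sinh(v)f(v)\,dv\ge\int_{-n}^ne^v\,dv=2\sinh n .$$

Define $b>n$ by $\int_n^b2\sinh v\,dv=J$, so that $\cosh b\ge e^n$. With the increasing function $\chi(v)=v-n/(1-e^{-2v})$, we have

$$Z\Big(x\mu(x)-\frac n2\Big)=\int_0^n2v\sinh(v)f(v)\,dv+\int_n^\infty2\chi(v)\sinh(v)f(v)\,dv .$$

We apply the classical bathtub principle. On $(n,\infty)$, we have $(\chi(v)-\chi(b))(f(v)-\mathbf 1_{v\le b})\ge0$, and $f-\mathbf 1_{v\le b}$ has integral zero against $\sinh$. So replacing $f$ by $\mathbf 1_{[0,b]}$ cannot increase the second integral, nor can it increase the first. The right side is therefore at least

$$F(b)=2(b\cosh b-\sinh b)-n(e^b-e^n).$$

Whenever $\cosh b\ge e^n$, we have $n\le\log\cosh b\le b\tanh b\le b(1-e^{-2b})$. Thus

$$F'(b)=e^b\big(b(1-e^{-2b})-n\big)\ge0,$$

and it suffices to treat the case $\cosh b=e^n$. In that case $F(b)$ equals

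$$F_0(b)=2(b\cosh b-\sinh b)-\sinh b\,\log\cosh b.$$

Finally, $F_0(0)=0$ and

$$F_0'(b)=\cosh b\,\big(2b\tanh b-\log\cosh b-\tanh^2b\big)\ge0 .$$

So $x\mu(x)\ge n/2$, which is (5). $\square$

*Proof of Proposition 2.* We may take $u>0$. On $\{\xi\le-1\}$, we have $d(u+\xi)\le(u-1)_+$. Therefore

$$\mathcal R(d,u)\ge\bar\Phi(1)L(u\wedge1). \tag{19}$$

Since $\mathcal R(d,0)\le\mathbb EL(|\xi|)\lesssim L(1)$, the case $u>1$ is proved.

For $u\le1$, put $N=\mathbb EL(|d(u+\xi)|)$. The triangle inequality and (19) give $\mathcal R(d,u)\asymp L(u)+N$. As $|d|$ is even,

$$N=e^{-u^2/2}\,\mathbb E\big[L(|d(\xi)|)\cosh(u\xi)\big]\ge e^{-1/2}\mathcal R(d,0).$$

On $\{|\xi|>1/u\}$, we have $L(|d(\xi)|)\le(|\xi|/u)^KL(u)\le|\xi|^{2K}L(u)$. Hence

$$N\le\cosh(1)\,\mathcal R(d,0)+L(u)\,\mathbb E\big[|\xi|^{2K}e^{|\xi|}\big].\qquad\square$$

*Proof of Proposition 3.* (i) Inserting $(H_1)$ into $g(x)=\int\phi(v)\gamma(x+v)dv$ gives $g\asymp\gamma$. Under the prior $\gamma$ alone, $V-x$ has posterior density $\phi(v)\gamma(x+v)/g(x)\lesssim\phi(v)e^{M|v|}$. Thus $\mathbb E|V-x|\le C_0$ for a constant $C_0\ge1$.

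If this component has posterior weight at least $3/4$, Markov's inequality shows that $[x-4C_0,x+4C_0]$ has posterior mass at least $9/16$. Hence $|m(x)-x|\le4C_0$.

(ii) The posterior odds of the slab are $\Omega(x)=g(x)/(\pi\phi(x))$. By (8),

$$0\le\pi\Omega(t)-\pi=2\int_0^\infty e^{-tv-v^2/2}\gamma(v)\,dv\le1.$$

Since $t\ge1$, $\pi$ is bounded away from zero. So $1\le\Omega(t)\lesssim1$, which gives $\phi(t)\asymp\gamma(t)/\pi$. The asymptotic formula follows from $e^{-Mt}\lesssim\gamma(t)\lesssim1$.

(iii) We claim that both rules satisfy, for some $a$ depending only on $\gamma$,

$$d=0\text{ on }[-t,t],\qquad d(x)\ge(x-a)\vee(x/2)\quad\text{for }x\ge t+a/t. \tag{20}$$

This is clear for hard thresholding. For the median, let $\mu_1$ be the posterior mean under $\gamma$ alone. For $x\ge0$, we have $(\log\Omega)'(x)=\mu_1(x)\ge(x-C_0)_+$. The integral of $(x-C_0)_+$ over $[t,t+a/t]$ is at least $a/2$ if $t\ge2C_0$, and at least $\frac12(a/(2C_0)-C_0)_+^2$ otherwise.

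For large $a$, we therefore have $\Omega(x)\ge3$ for $x\ge t+a/t$, and then $m(x)\ge x-4C_0$ by (i). Since $t+a/t\ge2\sqrt a$, requiring also $a\ge16C_0^2$ proves (20).

From (20),

$$L(t/2)\bar\Phi(t+a/t)\le\mathcal R(d,0)\le L(t)\,\mathbb E\big[(|\xi|/t)^K\mathbf 1_{|\xi|>t}\big].$$

By (4), both bounds are of order $L(t)\bar\Phi(t)$. For $u\ge0$, we also have $\mathcal R(d,u)\ge L(u)\bar\Phi(u-t)$, because $d(u+\xi)\le0$ when $u+\xi\le t$. With Proposition 2, this proves the lower bound for all $u$ and the upper bound for $|u|\le1$.

For $u>1$, (20) gives

$$\mathcal R(d,u)\le\mathbb EL(a+|\xi|)+L(u)\bar\Phi(u-t-a/t).$$

The first term is $\lesssim L(1)$. If $u\le2t$, the second is at most $e^{2a}L(u)\bar\Phi(u-t)$ by (4). If $u>2t$, it is at most $L(1)u^K\bar\Phi(u/2-a)\lesssim L(1)$.

(iv) We have $\mu=\mu_1\Omega/(1+\Omega)$. Also $\mu_1(x)\asymp x$ on $(0,\infty)$, since $\mu_1$ is continuous and positive there, $\mu_1'(0)>0$ and $|\mu_1(x)-x|\le C_0$. As $\Omega$ increases on $[0,\infty)$ and $\Omega(t)\asymp1$,

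$$\mathbb E|\mu(\xi)|^p\asymp\int_0^tx^p\,\Omega(x)^p\phi(x)\,dx+t^p\bar\Phi(t).$$

For $p=1$, the integral is of order $\pi^{-1}\int_0^tx\gamma(x)dx$. This dominates the last term, which is of order $\gamma(t)/\pi$.

For $p>1$ and $0\le x\le t$, $(H_1)$ gives $\Omega(x)\lesssim e^{M(t-x)}\phi(t)/\phi(x)$. Therefore

$$\Omega(x)^p\phi(x)\lesssim\phi(t)\exp\Big(\big(pM-\tfrac{p-1}2t\big)(t-x)\Big).$$

The integral of the right side over $[0,t]$ is $\lesssim\phi(t)/t\asymp\bar\Phi(t)$, uniformly in $t\ge1$. Multiplying by $t^p$ completes the proof. $\square$
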